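# Total ROAD at Half Rank Γ-Converges to an Elastica Energy at Regular Images, for Window Radii $N^{1/3}\ll k\ll N$

Claude

*Autonomous unpublished manuscript*

**Abstract:** The ROAD impulse detector adds up the $m$ smallest absolute differences between a pixel and its neighbors, where $m$ is usually half the number of neighbors. We ask what its sum over a noise-free image measures for this choice of $m$. Let the pixel size be $1/N$ and the window radius $k$ pixels, with $N^{1/3}\ll k\ll N$. We prove that the sum, multiplied by $N/k^5$, Γ-converges to the integral of the squared curvature of the level lines, with an explicit weight given by the shape of the window. The result holds along sequences of bounded total variation, at images for which almost every level line is $C^2$. We then show that the condition $k\gg N^{1/3}$ is necessary.

## 1 INTRODUCTION

The aim of this paper is to find out what the ROAD statistic (Garnett et al., 2005) sees in an image that contains no noise. For large windows the answer is the bending energy of the level lines.

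We begin with the definition. A digital image is a finitely supported function $v:\mathbb Z^2\to[0,\infty)$. Fix a norm $\|\cdot\|$ on $\mathbb R^2$, normalized so that $\|z\|\ge\max(|z_1|,|z_2|)$. For $k\ge1$ let
$$W=\{z\in\mathbb Z^2\setminus\{0\}:\|z\|\le k\},\qquad m=|W|/2,$$
$$\mathrm{ROAD}_v(i)=\min_{S\subset W,\ |S|=m}\ \sum_{z\in S}|v(i+z)-v(i)|.\tag{1}$$

The Non-Local Mixed Filter (Hu et al., 2012, 2016) lowers the weight of pixels with a large ROAD. It uses $3\times3$ windows with $m=4$ and $5\times5$ windows with $m=12$, so in both cases $m$ is exactly $|W|/2$. This rank is special. Along a straight edge, one pixel of each pair $i\pm z$ has the gray value of $i$, and ROAD vanishes. On a curved edge it need not vanish. It is natural to ask how much of this response is forced by the geometry, however the image is digitized.

Several lines of work are related. On a binary image, $\mathrm{ROAD}(i)>0$ exactly when the median filter changes pixel $i$. The local relation between window counts and curvature is classical (Merriman et al., 1992; Guichard and Morel, 1997) and underlies digital curvature estimators (Coeurjolly et al., 2014). Euler's elastica is a standard image prior (Mumford, 1994; Masnou and Morel, 1998). The closest construction to ours is that of (Nieuwenhuis et al., 2014), where $\int\kappa^2$ is approximated by a weighted count of collinear triples of pixels. Its justification is an expansion along a given smooth contour. A convolution formulation for binary images is given in (Shi and Tai, 2026).

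An expansion along a given contour does not exclude that another, rougher digitization has a much smaller energy. Excluding this is the lower bound in Γ-convergence. Such bounds are known for polygons with free vertices (Bruckstein et al., 2001). They are also known, at smooth sets, for phase fields in the continuum, where the question is a modified conjecture of De Giorgi (Röger and Schätzle, 2006; Nagase and Tonegawa, 2007). We know of no such bound for an energy defined by counting pixels, and of no earlier link between ROAD and the elastica.

We first state our theorems (cf. Section 2). We then prove the lower bound (cf. Section 3), which is the main part of the work. Finally we prove the upper bound and show that the condition on the window is sharp (cf. Section 4).

## 2 CONVERGENCE THEOREMS FOR THE TOTAL ROAD

At resolution $N$, we identify $v$ with the function equal to $v(i)$ on the square of side $1/N$ centered at $i/N$. The radius $k=k_N$ depends on $N$, and $N$ may run through any subsequence of the integers. The normalized total ROAD is
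$$\mathcal R_N(v)=\frac N{k^5}\sum_{i\in\mathbb Z^2}\mathrm{ROAD}_v(i).$$

Let $\mathrm{TV}(u)=|D_1u|(\mathbb R^2)+|D_2u|(\mathbb R^2)$. For a digital image this is $N^{-1}\sum|v(i)-v(j)|$, summed over horizontally or vertically adjacent pairs. We write $u_N\to u$ if $u_N$ tends to $u$ in $L^1(\mathbb R^2)$ **and** $\sup_N\mathrm{TV}(u_N)<\infty$.

**Definition 2.1.** A *shape* is a bounded open subset of the plane with $C^2$ boundary, possibly empty. A *regular image* is a bounded, compactly supported function $u\ge0$ with $\mathrm{TV}(u)<\infty$ such that, for almost every $t>0$, the set $\{u>t\}$ agrees almost everywhere with a shape $E_t$.

Indicators of shapes are regular. By Sard's theorem, so are nonnegative compactly supported $C^2$ functions.

On the boundary of a shape, let $\kappa$ be the curvature, $\tau$ the Euclidean unit tangent, and $\ell=1/\|\tau\|$. Set
$$\mathcal E(E)=\frac1{36}\int_{\partial E}\kappa^2\ell^5\,ds,\qquad\mathcal E(u)=\int_0^\infty\mathcal E(E_t)\,dt.$$
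For round windows $\ell=1$, and this is Euler's bending energy. For square windows, an arc $y=f(x)$ with $|f'|\le1$ contributes exactly the cubic spline energy $\frac1{36}\int f''^2dx$.

Our condition on the window is
$$k/N\to0,\qquad k^3/N\to\infty.\tag{2}$$

**Theorem 2.1.** *Assume (2), and let $u$ be a regular image.*

*(a) Every sequence of digital images $u_N\to u$ satisfies $\liminf\mathcal R_N(u_N)\ge\mathcal E(u)$.*

*(b) Some sequence $u_N\to u$ satisfies $\mathcal R_N(u_N)\to\mathcal E(u)$ and $\mathrm{TV}(u_N)\to\mathrm{TV}(u)$.*

Thus, for each $a>0$, the functional $a\,\mathrm{TV}+\mathcal R_N$ Γ-converges in $L^1$, at every regular image, to the elastica model $a\,\mathrm{TV}+\mathcal E$. The images constructed in (b) are staircases, not samples of $u$.

Theorem 2.1 will follow from a finer result for binary images, which includes a detection threshold $\theta\ge0$. For $F\subset\mathbb Z^2$ and a shape $E$, put
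$$\mathcal R_N^\theta(F)=\frac N{k^5}\sum_i\Big(\mathrm{ROAD}_{1_F}(i)-\theta\frac{k^3}N\Big)_+,\qquad
\mathcal E^\theta(E)=\int_{\partial E}\frac{(|\kappa|\ell^3/3-\theta)_+^2}{4\ell}\,ds.$$
Note that $\mathcal E^0=\mathcal E$.

**Theorem 2.2.** *Assume (2). Let $E$ be a shape and $\theta\ge0$.*

*(a) If the sets $E_N\subset\mathbb Z^2$ are finite and $1_{E_N}\to1_E$, then $\liminf\mathcal R_N^\theta(E_N)\ge\mathcal E^\theta(E)$.*

*(b) If $\kappa$ has finitely many zeros, the samples $E_{N,\xi}=\{i:(i+\xi)/N\in E\}$ satisfy*
$$\int_{[0,1]^2}\mathcal R_N^\theta(E_{N,\xi})\,d\xi\to\mathcal E^\theta(E).$$

In particular, let $\theta<\max|\kappa|\ell^3/3$. Along any digitizations as in (a), a detector with threshold $\theta k^3/N$ raises false alarms for all large $N$.

The next theorem describes smaller windows.

**Theorem 2.3.** *Suppose that $k^3\le LN$ for a constant $L>0$. Let $u$ be a regular image with $|\kappa|\le1/(100L)$ on $\partial E_t$ for almost every $t$. Then there are digital images $u_N\to u$ whose ROAD vanishes at every pixel. If $k^3/N\to0$, this holds for every regular image.*

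Apply this to a large disc, along a subsequence if necessary. It follows that, when $k/N\to0$, **Theorem 2.1(a) holds for all regular images if and only if $k^3/N\to\infty$.**

## 3 THE LOWER BOUND

In this section we assume (2) and prove Theorem 2.2(a). Put
$$h=k^2/N,\qquad M=kh=k^3/N.$$
Then $h=o(k)$, $M\to\infty$ and $k^5/N=k^2M$. Across a window, a curve departs from its tangent by about $h$ pixels, and ROAD is of order $M$. We allow $h\to0$. In that case the usual error $O(k)$ between a pixel count and an area is much larger than $M$, so we first need a finer count.

Call $\alpha\in[-2,2]$ *good* if there is a reduced fraction $p/q$ with
$$kM^{-1/3}\le q\le kM^{-1/4},\qquad|\alpha-p/q|\le M^{1/4}/(qk).$$
Let $\mathcal G$ be the set of good slopes. Uniformly on $\mathcal G$,
$$q=o(k),\qquad qh\to\infty,\qquad\alpha-p/q=o(h/k).\tag{3}$$

**Lemma 3.1.** *The measure of $[-2,2]\setminus\mathcal G$ tends to zero. Let $\alpha\in\mathcal G$, and let $I,J$ be intervals with $|I|=O(h)$ and $|J|=O(k)$. Then, uniformly,*
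$$\#\{(x,y)\in\mathbb Z^2:x\in J,\ y-\alpha x\in I\}=|I||J|+o(M).$$
*The same holds with $p/q$ in place of $\alpha$.*

*Proof.* Let $Q=kM^{-1/4}$. By Dirichlet's theorem, every $\alpha$ is within $1/(qQ)$ of a reduced fraction with denominator $q\le Q$. A given $q$ accounts for a subset of $[-2,2]$ of measure $O(1/Q)$. Hence the denominators $q<kM^{-1/3}$ account for measure $O(M^{-1/12})$.

On any $q$ consecutive columns, $(x,y)\mapsto qy-px$ is a bijection onto $\mathbb Z$. So for the slope $p/q$ the count is
$$(|J|/q+O(1))(q|I|+O(1))=|I||J|+o(M).$$
Finally, $(\alpha-p/q)x$ varies by $o(h)$ on $J$. ∎

Let $w(\alpha)=1/\|(1,\alpha)\|\le1$. The triangle inequality gives
$$\|z\|=|z_1|/w(\alpha)+O(h)\quad\text{if }z_2-\alpha z_1=O(h).\tag{4}$$
For $F\subset\mathbb Z^2$ define the *deficiency*
$$D_F(i)=m-|F\cap(i+W)|.$$
For $i\in F$ we have $\mathrm{ROAD}_{1_F}(i)=D_F(i)_+$.

A *supporting point of slope $\alpha$* of a finite set $F$ is a maximizer of $y-\alpha x$ on $F$. The line of slope $\alpha$ through it is the *supporting line*. The abscissa of the supporting point is nonincreasing in $\alpha$. As in Alexandrov's maximum principle, we shall work only near supporting points.

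The next lemma is the key estimate. It requires no regularity of $F$.

**Lemma 3.2.** *Fix $d,T,\Theta,\Lambda>0$. Let $\alpha_1\in\mathcal G$, $\alpha_2=\alpha_1-Th/k$ and $w=w(\alpha_1)$. Let $P_\nu=(x_\nu,y_\nu)$ be a supporting point of slope $\alpha_\nu$ of a finite set $F$, for $\nu=1,2$. Suppose that*
$$x_2-x_1\le\Theta k,\qquad D_F(P_\nu)\le2\Lambda M\quad(\nu=1,2).$$
*For large $N$ there is a set $A\subset F$ with the following properties.*

1. *It is covered by disjoint blocks of $q\le k$ consecutive columns in $[x_1,x_2)$, each containing at most $dqh$ of its points.*
2. *It lies within vertical distance $k$ of the supporting line of slope $\alpha_1$.*
3. *Uniformly in $F$ and $\alpha_1$,*
$$\sum_{i\in A}D_F(i)\ge M^2\Big(\frac{dTw^3}3-d^2w\,\frac{x_2-x_1}k-4d\Lambda-o(1)\Big).\tag{5}$$

*Proof.* Let $\beta=p/q$ be a fraction associated with $\alpha_1$. Define the height
$$\lambda(x,y)=y-y_1-\beta(x-x_1)+\lceil Kqh\rceil/q,\qquad K=T(\Theta+2)+1.$$
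We have $\alpha_2(x_2-x_1)\le y_2-y_1\le\alpha_1(x_2-x_1)$. By (3), over $[x_1-2k,x_2+2k]$ both supporting lines therefore lie in the strip $0<\lambda\le(K+1)h$.

Let $G=F\cap\{\lambda>0\}$. Block $c$ consists of the columns $x_1+cq\le x<x_1+(c+1)q$, and $\gamma_c$ is the number of points of $G$ in it. On each block, $q\lambda$ takes distinct integer values. Hence $\gamma_c=O(qh)$ in the range above. Set
$$r=\lfloor wk/q\rfloor,\qquad b=\lfloor(x_2-x_1)/q\rfloor,\qquad n=\lfloor dqh\rfloor.$$
Then $P_1$ is in block $0$ and $P_2$ is in block $b$.

We claim that, for $i\in G$ in a block $c\in[0,b]$,
$$D_F(i)\ge\sum_{|c'-c|\le r}\big(q\lambda(i)-\gamma_{c'}\big)-o(M).\tag{6}$$
Indeed, the symmetry of $W$, (4) and Lemma 3.1 give
$$\begin{aligned}m-|\{\lambda\le0\}\cap(i+W)|&=\tfrac12\#\{z\in W:|z_2-\beta z_1|<\lambda(i)\}\\&=2wk\lambda(i)+o(M)=(2r+1)q\lambda(i)+o(M).\end{aligned}$$
By (4), the set $G\cap(i+W)$ lies in blocks with $|c'-c|\le r+O(1+h/q)$. Those with $|c'-c|>r$ contain $O(qh+h^2)=o(M)$ points of $G$. This proves (6).

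In each block $c=0,\dots,b-1$, take the $\min(n,\gamma_c)$ points of $G$ of largest height. Let $A$ be the set of all these points. Properties 1 and 2 hold.

For $0\le j<\gamma_c$, the $(j+1)$-th highest point of $G$ in block $c$ has $q\lambda\ge\gamma_c-j$. For $j\ge\gamma_c$, every number $\gamma_c-j-\gamma_{c'}$ is nonpositive. Since $bn=O(M)$, summing (6) gives
$$\begin{aligned}\sum_AD_F&\ge\sum_{c=0}^{b-1}\sum_{j=0}^{n-1}\sum_{|c'-c|\le r}(\gamma_c-j-\gamma_{c'})-o(M^2)\\&\ge n\big(\Phi(0)-\Phi(b)\big)-\tfrac12b(2r+1)n^2-o(M^2).\end{aligned}\tag{7}$$
Here
$$\Phi(e)=\sum_{c'<e\le c,\ c-c'\le r}(\gamma_c-\gamma_{c'}),$$
and we used the identity $\Phi(c)-\Phi(c+1)=\sum_{|c'-c|\le r}(\gamma_c-\gamma_{c'})$.

It remains to estimate $\Phi$ at the two ends. Let $e\in\{0,b\}$ be the block of $P_\nu$. For $|c-e|\le r$, the supporting line gives
$$\gamma_c\le\bar\gamma_c:=q\lambda(P_\nu)+(\alpha_\nu-\beta)q^2(c-e)+|\alpha_\nu-\beta|q^2.$$
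Since $r|\alpha_\nu-\beta|q^2=O(qh)=o(M)$, inequality (6) at $P_\nu$ yields
$$\sum_{|c-e|\le r}(\bar\gamma_c-\gamma_c)\le(2\Lambda+o(1))M.$$
The terms of this sum are nonnegative, and each $\gamma_c$ occurs at most $r$ times in $\Phi(e)$. Therefore
$$\Big|\Phi(e)-(\alpha_\nu-\beta)q^2\sum_{j=1}^rj^2\Big|\le r(2\Lambda+o(1))M.$$
Consequently
$$\Phi(0)-\Phi(b)\ge\frac{Th}k\,\frac{q^2r^3}3-r(4\Lambda+o(1))M.$$
Insert this in (7), and use $n\sim dqh$, $qr\sim wk$ and $w\le1$. This gives (5). ∎

The following lemma will be used to show that the hypothesis on $D_F(P_\nu)$ holds for most slopes.

**Lemma 3.3.** *Fix $c_1>0$ with $4c_1\|(1,\alpha)\|\le1$ on $[-2,2]$. Let $-2\le\alpha_2<\alpha_1\le2$, with $\alpha_1$ irrational. Suppose that corresponding supporting points $P_\nu=(x_\nu,y_\nu)$ of $F$ satisfy $x_2-x_1\le c_1k$. Put $I=((\alpha_1+\alpha_2)/2,\alpha_1)$. For large $N$,*
$$D_F(P_1)\ge2c_1^2k^2\big(|I\cap\mathcal G|-h/k\big).$$

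*Proof.* Exactly $m$ points of $P_1+W$ lie below the first supporting line, and $D_F(P_1)$ counts those which are not in $F$. These include every $P_1+z$ with $2c_1k\le z_1\le4c_1k$ and $z_2/z_1\in I$. Indeed, such a point is above the second supporting line, because
$$z_2-\alpha_2z_1>(\alpha_1-\alpha_2)(x_2-x_1)\ge y_2-y_1-\alpha_2(x_2-x_1).$$

Let $\alpha\in I\cap\mathcal G$ with $\alpha-h/k\in I$. By Lemma 3.1, at least $c_1^2M$ vectors $z$ satisfy
$$2c_1k\le z_1\le4c_1k,\qquad0<\alpha z_1-z_2\le c_1h.$$
They all have slope in $I$. A given $z$ is obtained for a set of $\alpha$ of measure at most $h/(2k)$. Integrating in $\alpha$ proves the lemma. ∎

**Proof of Theorem 2.2(a).**

*Step 1: localization.* We use the blow-up method of (Fonseca and Müller, 1992). We may assume that $\mathcal R_N^\theta(E_N)$ converges to a finite limit. Write ROAD for $\mathrm{ROAD}_{1_{E_N}}$. Let $\omega_N$ give mass $(\mathrm{ROAD}(i)-\theta M)_+/(k^2M)$ to $i/N$, and let $\mu_N=|D_11_{E_N}|+|D_21_{E_N}|$. Along a subsequence these measures converge vaguely to finite measures $\omega$ and $\mu$.

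Let $g$ be the density of the absolutely continuous part of $\omega$ with respect to arclength on $\partial E$. It suffices to prove that
$$g\ge(|\kappa|\ell^3/3-\theta)_+^2/(4\ell)\tag{8}$$
at almost every point $X\in\partial E$ with $\kappa(X)\ne0$.

Besicovitch's differentiation theorem holds for the balls of any fixed norm. Hence, for almost every $X$, the rectangles $V=X+[-\rho,\rho]\times[-4\rho,4\rho]$ satisfy, as $\rho\to0$,
$$\omega(V)/\mathrm{length}(V\cap\partial E)\to g(X),\qquad\mu(V\setminus\partial E)=o(\rho).$$
The same holds with the axes exchanged.

Fix such an $X$ and measure positions from it. We may apply a symmetry of the lattice, changing the norm accordingly. We may also pass to complements, which does not change ROAD. So we may assume that, for small $\rho$, the set $E$ is given in $V$ by $y<f(x)$, where
$$f(0)=0,\qquad|f'|\le3/2,\qquad f''<0.$$

Fix $\eta\in(0,1/4)$ so small that $14\eta k(2k+1)\le m/2$ for large $N$. Take $\rho$ so small that $\mu(V\setminus\partial E)\le\eta^2\rho$, and set
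$$\mathcal A=\{f'(x):|x|\le(1-2\eta)\rho\}.$$
Fix also $d>0$ and $\Lambda>2\theta+1$. Below, $C$ denotes constants independent of $N$ and $\Lambda$.

*Step 2: isolating the arc.* By strict concavity there is $\varepsilon\in(0,\rho)$ such that every tangent with slope in $\mathcal A$ lies above $f+3\varepsilon$ for $(1-\eta)\rho\le|x|\le\rho$. Consider the following compact sets, which are disjoint from $\bar E$:
$$Z_0=V\cap\{y\ge3\rho\},\qquad Z_\pm=V\cap\{\pm x\ge(1-\eta)\rho,\ y\ge f(x)+\varepsilon\}.$$

Call a row of pixels of $NZ_0$, or a column of $NZ_\pm$, *occupied* if it meets $E_N$. By $L^1$ convergence, only $o(N)$ of them lie entirely in $E_N$. Every other occupied one contains a jump of $1_{E_N}$, which has $\mu_N$-mass $1/N$. So for large $N$ each of the three sets has at most $2\eta^2\rho N$ occupied lines.

Each of the three sets contains at least $\eta\rho N/(7k)$ disjoint bands of such lines of width $6k$. In each set, choose a band with at most $14\eta k$ occupied lines. Let $U\subset NV$ be the rectangle bounded by the midlines of these three bands and by $y=-3\rho N$. Define
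$$B=\{i\in E_N\cap U:\mathrm{ROAD}(i)>\Lambda M\},\qquad F=(E_N\cap U)\setminus B.$$
The bound on $\mathcal R_N^\theta(E_N)$ gives
$$|B|\le Ck^2/\Lambda.\tag{9}$$

Call $i\in F$ *high* if it is within vertical distance $k$ of a supporting line of $F$ with slope in $\mathcal A$. We claim that $i+W\subset U$ for every high $i$.

By (9) and $L^1$ convergence, the arc of $f$ over $|x|\le(1-2\eta)\rho$ is uniformly within $o(1)$ of $F/N$. So each such supporting line, rescaled by $1/N$, lies above the parallel tangent up to $o(1)$. A high pixel $i=N(x,y)$ therefore has $y\ge f(x)-o(1)$, and $y\ge f(x)+2\varepsilon$ if $|x|\ge(1-\eta)\rho$.

In particular, $i$ is far from the bottom of $U$. If it were within $k$ of another side, its window would lie in the corresponding band. It would then have at most $14\eta k(2k+1)\le m/2$ neighbors in $E_N$. Since $M=o(k^2)$, this would put $i$ in $B$. The claim follows, and hence
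$$D_F(i)\le\mathrm{ROAD}(i)+|B\cap(i+W)|\qquad\text{for high }i.\tag{10}$$

*Step 3: most supporting points have a small deficiency.* For irrational $\alpha\in\mathcal A$, let $P(\alpha)$ be the unique supporting point of $F$. Call $\alpha$ *heavy* if $D_F(P(\alpha))>2\Lambda M$.

Cut the plane into vertical slabs $S$ of width $c_1k$. Let $b_S$ be the number of points of $B$ within horizontal distance $k$ of $S$. Then $\sum b_S\le C|B|$. By (10), if $\alpha$ is heavy and $P(\alpha)\in S$, then $b_S>\Lambda M$.

The slopes with $P(\alpha)\in S$ are the irrationals of an interval $J_S$, and these intervals have disjoint interiors. Suppose that $b_S>\Lambda M$ and $|J_S|>0$. Apply Lemma 3.3 to two irrationals of $J_S$ at distance at least $|J_S|/2$. By (10), $D_F(P_1)\le2b_S$. Also $h/k=M/k^2\le b_S/k^2$. We obtain an interval $I_S\subset J_S$ with
$$|I_S|\ge|J_S|/4,\qquad|I_S\cap\mathcal G|\le Cb_S/k^2.$$
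Sum over these slabs, using (9) and Lemma 3.1. The heavy slopes have measure at most $C/\Lambda+o(1)$.

*Step 4: summation.* Take $T=\Lambda^2$, $\Theta=\Lambda^3$ and $\Delta=Th/k$. By averaging over $\alpha_0$, choose a progression $\alpha_0+\Delta\mathbb Z$ of irrationals such that at most $(C/\Lambda+o(1))/\Delta$ of its terms in $\mathcal A$ are heavy or not good.

Consider its pairs of consecutive terms in $\mathcal A$. Their number is between $|\mathcal A|/\Delta-2$ and $|\mathcal A|/\Delta$. The corresponding intervals $[x_1,x_2)$ are disjoint and have total length at most $2\rho N$. Hence at most $2\rho/(\Lambda\Delta)$ of these intervals are longer than $\Theta k$. Lemma 3.2 therefore applies to at least $(|\mathcal A|-C/\Lambda-o(1))/\Delta$ pairs.

Let $A$ be the union of the resulting disjoint sets. Let $w_-$ and $w_+$ be the minimum and maximum of $w$ on $\mathcal A$. Since $M^2/\Delta=k^2M/T$, summing (5) gives
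$$\frac1{k^2M}\sum_AD_F\ge\frac{dw_-^3|\mathcal A|}3-2\rho d^2w_+-\frac C\Lambda-o(1).$$

By property 1, $|A|\le2\rho dk^2$, and every pixel has at most $5dM$ neighbors in $A$. By property 2, all points of $A$ are high. Thus (10) gives
$$\sum_A(\mathrm{ROAD}-\theta M)\ge\sum_AD_F-5dM|B|-2\rho d\theta k^2M.$$
Use (9), let $N\to\infty$, and then let $\Lambda\to\infty$. As $V$ is compact,
$$\omega(V)\ge\frac{dw_-^3|\mathcal A|}3-2\rho(d^2w_++d\theta).$$

Divide by $2\rho$, let $\rho\to0$, and then let $\eta\to0$. With $w=w(f'(0))$ we have $\sqrt{1+f'(0)^2}=\ell/w$ and $|f''(0)|w^3=|\kappa|\ell^3$. We obtain
$$g\,\ell/w\ge d\,(|\kappa|\ell^3/3-\theta)-d^2w.$$
Taking the supremum over $d>0$ proves (8). ∎

## 4 THE UPPER BOUND AND THE CHOICE OF THE WINDOW

In this section we complete the proofs. We use twice the following fact: two non-parallel vectors of $W$ span lines at an angle of at least $1/(2k^2)$, because their determinant is a nonzero integer.

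**Proof of Theorem 2.2(b).** For $x\in\mathbb R^2$, let
$$R(x)=\big(m-\#\{z\in W:1_{NE}(x+z)=1_{NE}(x)\}\big)_+.$$
The mean in the theorem equals $k^{-2}\int(R/M-\theta)_+dx$.

Parametrize $\partial E$ by arclength as $X(s)$, and let $\nu(s)$ be the unit normal pointing to the center of curvature. We use the coordinates $x=NX(s)+ht\nu(s)$. For bounded $t$ their Jacobian is $k^2(1+o(1))$.

*Uniform integrability.* Call $z\in W$ a *chord at $x$* if both $x+z$ and $x-z$ are on the other side of $N\partial E$ from $x$. Then $R(x)$ is at most the number of chords.

Suppose that $z$ is a chord at $x\notin N\partial E$. The segment $[x-z,x+z]$ meets the curve on both sides of $x$. Since $k=o(N)$, the part of the curve within $2k$ of $x$ lies in one arc of length $O(k)$, along which the tangent turns by $O(k/N)$. By Rolle's theorem this arc has a tangent parallel to $z$. Moreover, $x$ lies in an $O(k)\times O(h)$ rectangle along that tangent, centered at the point of tangency. There are three consequences.

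- $R$ is supported in $|t|\le C$.
- The chords at a given $x$ have $O(M)$ directions.
- A given $z$ is a chord on a set of area $O(M)$. Indeed, $\kappa$ has finitely many zeros, so each direction is tangent at a bounded number of points.

Fix $J\ge1$. At each $x$, there are $O(JM)$ chords whose coordinates have greatest common divisor at most $J$. The other vectors of $W$ number at most $\sum_{j>J}8(k/j)^2=O(k^2/J)$. Hence
$$k^{-2}\int(R/M-CJ)_+\,dx\le C/J.$$
So $R/M$ is uniformly integrable in $(s,t)$.

*The limit in measure.* The tangent angle is a $C^1$ diffeomorphism locally away from the zeros of $\kappa$. By Lemma 3.1, the tangent slope is therefore good outside a set of $s$ of measure $o(1)$, if we exchange the axes where it exceeds $1$ in absolute value.

For such $s$, write $z=k\zeta_1\tau+h\zeta_2\nu$. By Lemma 3.1, each fixed rectangle of the $\zeta$-plane contains $M(\text{area}+o(1))$ lattice points. For bounded $\zeta_2$ the window is $|\zeta_1|\le\ell+o(1)$. The point $x+z$ is on the side to which $\nu$ points when $t+\zeta_2>|\kappa|\zeta_1^2/2+o(1)$.

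The half-plane $\zeta_2>0$ contains $m-o(M)$ points of $W$. Comparing with it, the number of neighbors of $x$ on that side is
$$m-M\int_{-\ell}^{\ell}\big(|\kappa|\zeta^2/2-t\big)\,d\zeta+o(M).$$
Thus $R/M$ tends in measure to $(|\kappa|\ell^3/3-2\ell t)_+$ for $t>0$, and to $0$ for $t<0$. Finally,
$$\int_0^\infty(|\kappa|\ell^3/3-2\ell t-\theta)_+\,dt=\frac{(|\kappa|\ell^3/3-\theta)_+^2}{4\ell}.\qquad∎$$

Every shape is a $C^2$ limit of shapes with real-analytic boundary, to which Theorem 2.2(b) applies. By a diagonal argument, Theorem 2.2 then shows that $\mathrm{TV}+\mathcal E$ is $L^1$ lower semicontinuous on shapes. In particular $t\mapsto\mathcal E(E_t)$ is measurable.

**Proof of Theorem 2.1.** (a) Write each difference in (1) as an integral over levels. This gives
$$\mathrm{ROAD}_v(i)\ge\int_0^\infty\mathrm{ROAD}_{1_{\{v>t\}}}(i)\,dt.\tag{11}$$
Pass to a subsequence that realizes the lower limit and along which $\{u_N>t\}$ tends to $E_t$ in $L^1$ for almost every $t$. For such $t$ and any $a>0$,
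$$\liminf(\mathcal R_N+a\mathrm{TV})(1_{\{u_N>t\}})\ge\mathcal E(E_t).$$
Indeed, a finite lower limit is attained along a subsequence of bounded TV, to which Theorem 2.2(a) applies. By (11), the coarea formula and Fatou's lemma,
$$\liminf\mathcal R_N(u_N)+a\sup_N\mathrm{TV}(u_N)\ge\mathcal E(u).$$
Now let $a\to0$.

(b) Suppose first that $\mathcal E(u)<\infty$. For $\varepsilon>0$ and $\vartheta\in(0,1)$, let $t_j=(j+\vartheta)\varepsilon$. The finite sum $\varepsilon\sum_{j\ge0}1_{E_{t_j}}$ is within $O(\varepsilon)$ of $u$ in $L^1$. By averaging, choose $\vartheta$ so that the $E_{t_j}$ are shapes and
$$\varepsilon\sum_j(\mathrm{TV}+\mathcal E)(E_{t_j})\le\mathrm{TV}(u)+\mathcal E(u).$$

These shapes are nested. Starting from the smallest, replace each by a $C^2$-close shape $E_j'$ with real-analytic boundary, compactly contained in it and containing the closure of the one chosen before. The boundaries are now disjoint, and the areas and energies have changed arbitrarily little.

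Sample each $E_j'$ with a shift for which $\mathcal R_N$ is at most its mean. Form $\varepsilon$ times the sum of the indicators of these samples. For large $N$, at most one indicator is nonconstant on any set $i+(W\cup\{0\})$, so the ROAD values add.

Each boundary consists of finitely many arcs that are monotone in both coordinates. Counting their crossings with grid lines shows that the TV of each sample is at most $\mathrm{TV}(1_{E_j'})+o(1)$. Theorem 2.2(b) and a diagonal argument now give $u_N\to u$ with
$$\limsup(\mathrm{TV}+\mathcal R_N)(u_N)\le\mathrm{TV}(u)+\mathcal E(u).$$
By (a) and the lower semicontinuity of TV, both terms converge.

If $\mathcal E(u)=\infty$, choose $\vartheta$ to control TV alone. Then (a) gives $\mathcal R_N(u_N)\to\infty$. ∎

For the last proof we use polygons whose sides run through the directions of the window. This idea comes from the study of images left unchanged by median filters (Döhler, 1989; Eckhardt, 2003).

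**Proof of Theorem 2.3.** Use the staircase approximation above, controlling TV alone. It reduces the problem to finitely many disjoint closed curves with $|\kappa|\le\bar\kappa:=1/(90L)$. If $k^3/N\to0$, we may choose $L$ after the curves, so no assumption on their curvature is needed.

Divide each curve into equal arcs of small length $\rho$, inscribe the corresponding polygon, and enlarge it by $N$. Its sides have length at least $0.9\rho N$, and its exterior angles are at most $2\bar\kappa\rho$. At each vertex, at most $4\bar\kappa\rho k^2+1$ directions of $W$ lie strictly between the unit directions $e,e'$ of the incoming and outgoing sides.

If there are such directions, form a convex chain with one side of length $4k$ in each of them. For large $N$ its length is at most
$$16\bar\kappa\rho k^3+4k\le\rho N/5.$$
Its total displacement is $ae+a'e'$ with $0<a,a'\le\rho N/5$. So we can use it to cut off the corner.

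In the new polygon every side has length at least $4k$, and no direction of $W$ lies strictly inside an exterior angle. For small $\rho$ the polygon is locally a graph of small slope. Hence a square $i+[-k,k]^2$, whose diameter is less than $3k$, meets at most two sides, and they are adjacent.

Within such a square, the polygonal region is empty, full, a half-plane, or the union or intersection of two half-planes. In the last case the outer normals $\nu,\nu'$ satisfy $\langle\nu,z\rangle\langle\nu',z\rangle\ge0$ for all $z\in W$. In every case the indicator of the region is monotone on each segment $[i-z,i+z]$. So one of $i\pm z$ has the value of $i$, and $\mathrm{ROAD}(i)=0$.

The TV of the resulting digital set is at most a fixed multiple of the length of the original curves, plus $o(1)$. Let $N\to\infty$, then $\rho\to0$, then $\varepsilon\to0$, and take a diagonal sequence. ∎

## 5 CONCLUSIONS

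We have shown that, at half rank and for windows with $N^{1/3}\ll k\ll N$, the least total ROAD with which a regular image can be digitized, keeping TV bounded, is $(\mathcal E(u)+o(1))k^5/N$ when $\mathcal E(u)$ is finite. A statistic designed to detect impulses thus gives a discretization of the elastica that uses only absolute differences and sorting.

For $k\ll N^{1/3}$, and in particular for fixed $3\times3$ or $5\times5$ windows, every regular image is instead a limit of images that the detector does not see at all.

We have not identified the limit at images with corners or crossing edges, so we make no claim about the convergence of minimizers. We also do not know whether the bound on TV can be removed from Theorem 2.1(a).
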